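\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\title{The number of Markov states needed to reproduce\\
a non-Markovian incubation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

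\begin{abstract}
A non-exponential incubation time is commonly built into a Markov spreading
model by splitting the exposed state into hidden phases. We determine
asymptotically, with the exact constant, how many phases this takes for several
standard laws. The smallest phase-type distribution within total variation
distance $\eps$ of a log-normal law with log-variance $\sigma^2$ has
$(1+o(1))\frac{4\sqrt2\,\sigma}{3\pi^2}\log^{3/2}(1/\eps)$ phases as $\eps\to0$.
For a gamma or Weibull law of non-integer shape $k$, the number is
$(1+o(1))\frac{1}{2\pi^2k}\log^2(1/\eps)$. Both are cases of one formula, which
also covers a class of analytic densities with a power-law tail at zero or
infinity. A single line of states attains the formula, and cycles do not improve
on it. We then obtain a sharp threshold for the exact stochastic epidemic with
permanent immunity on $N$ nodes. For log-normal incubation it lies at
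$\frac{2\sqrt2\,\sigma}{3\pi^2}\log^{3/2}N$ phases. Above the threshold, a Markov
model reproduces the law of the entire epidemic on every network, with vanishing
error. Below it, no $SI^*V^*$ model does so on any sequence of networks where a
large outbreak has non-vanishing probability.
\end{abstract}

\section{Introduction}

Most tools for analyzing and controlling spreading processes need a Markov model,
whereas measured waiting times are usually described by log-normal, gamma or
Weibull laws. The usual remedy is to add hidden states. Nowzari, Ogura, Preciado
and Pappas~\cite{NOPP} developed this idea for arbitrary networks through their
$SI^*V^*$ model. They replaced the log-normal incubation time of
Ebola~\cite{Eichner} by a fitted chain with ten phases and observed that the fit
improves as phases are added.

The value of this method depends on its cost, since each phase enlarges the state
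space of every node. Two questions follow. How many phases does a given accuracy
require? And how many are required before a whole epidemic, in which a small
error is repeated at every infection, can no longer be told apart from its Markov
substitute? In this paper we answer both questions to leading order, for the
log-normal law and for a class of densities with power-law tails.

\subsection*{Literature review}

The method of phases goes back to Erlang and Cox~\cite{Cox}. Phase-type laws are
weakly dense, can be fitted by the EM algorithm~\cite{ANO}, and underlie the
generalized linear chain trick~\cite{HK}. Constructions with guarantees include
Erlang mixtures~\cite{Sanguesa,Ritschel} and Bernstein phase-type
laws~\cite{BPH}. These results give convergence, or errors that decay
algebraically. The classical lower bound, due to Aldous and Shepp~\cite{AS}, says
that $p$ phases have squared coefficient of variation at least $1/p$. For a fixed
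target, it stops being informative once $p$ exceeds a constant.

Much more is known when the approximant may be any sum of exponentials.
Root-exponential rates and sharp constants appear in rational
approximation~\cite{Newman,Stahl} and in the spectra of Hankel
matrices~\cite{Widom}. Quadrature in logarithmic time is a standard way to reach
such rates~\cite{Stenger,BM}, and tapering the density of nodes improves the
constant~\cite{TNW}. Exponential sums are used for gamma and Pareto delays
in~\cite{GH}, and complex exponential sums for the log-normal density are computed
in~\cite{KM}. For completely monotone densities, such as gamma densities of shape
below one, quadrature has positive weights and yields a Markov model directly. For
a density with an interior mode the weights have both signs, and the sum need not
be the absorption density of a chain of comparable size. We are not aware of a
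matching upper and lower bound for phase-type approximation of such a density.

Our proofs borrow from this literature. We use tapered quadrature, the Blaschke
product inequality behind Newman's lower bound~\cite{Newman}, and Cumani's
canonical form~\cite{Cumani}. The idea that a long product of first-order
differential operators acts almost as a point evaluation comes from the inversion
theory of Hirschman and Widder~\cite{HW}.

\subsection*{Statement of contributions}

We make three contributions, for the densities specified in
Section~\ref{se:model}. First, we show that an asymptotically optimal signed sum
can be turned into a Markov chain at no leading-order cost
(Proposition~\ref{pr:positive}). This is the main new step. Second, we prove a
matching lower bound over all chains, which determines the least number of phases
in both total variation and Hellinger distance (Theorem~\ref{th:main}). That
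number is polylogarithmic in $1/\eps$, whereas Erlang mixtures with a common rate
need more than any power of $\log(1/\eps)$ (Corollary~\ref{co:erlang}). Finally,
for epidemics with permanent immunity, we find the sharp number of phases at which
an $SI^*V^*$ model becomes able to reproduce the full history of a large outbreak
(Theorem~\ref{th:network}). It does not depend on the graph or on the infection
rates.

\subsection*{Organization}

Section~\ref{se:prelim} collects known facts, and Section~\ref{se:model} describes
the process and the admissible densities. Section~\ref{se:phases} treats a single
waiting time, and Section~\ref{se:network} treats networks.
Section~\ref{se:conclusions} discusses what remains open.

\section{Preliminaries}\label{se:prelim}

For nonnegative functions $f,r$ on $(0,\infty)$ and $q\in\{1,2\}$, let
\[
D_q(f,r)=\int_0^\infty|f^{1/q}-r^{1/q}|^q\,dt .
\]
For densities, $D_1$ is twice the total variation distance and $D_2$ is the
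squared Hellinger distance. We will use
\begin{equation}\label{eq:pointwise}
|f^{1/q}-r^{1/q}|^q\le\min\{|f-r|,\ |f-r|^q/f^{q-1}\}.
\end{equation}
We write $x^+=\max(x,0)$ and $e_y(t)=e^{-y}\exp(-te^{-y})$. For real $y$, this is
the exponential density with mean $e^y$.

\paragraph*{Phase-type distributions}
A density is \emph{phase-type with $p$ phases} if it is the density of the
absorption time of a Markov chain with $p$ transient states, started among those
states. It is \emph{Coxian} if the chain starts in state $1$ and can leave state
$i$ only for state $i+1$ or for absorption.

\begin{lemma}[Location of eigenvalues~\cite{DD}]\label{le:DD}
If $-\mu\ne0$ is an eigenvalue of the generator of a Markov chain with $p+1$
states, then $|\arg\mu|\le\pi/2-\pi/(p+1)$.
\end{lemma}

\begin{lemma}[Canonical form, after~\cite{Cumani}]\label{le:cox}
Let $0<\lambda_1<\dots<\lambda_p$, and let $h_j$ be the density of a sum of
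independent exponential times with rates $\lambda_j,\dots,\lambda_p$. Then
$\sum_kw_k\lambda_ke^{-\lambda_kt}=\sum_j\alpha_jh_j(t)$, where
\begin{equation}\label{eq:alpha}
\alpha_j=\frac1{\lambda_j}\sum_kw_k\lambda_kP_j(\lambda_k),
\qquad P_j(z)=\prod_{k>j}\Big(1-\frac z{\lambda_k}\Big).
\end{equation}
Every convex combination of the $h_j$ is Coxian with at most $p$ phases.
\end{lemma}

\begin{proof}
The Laplace transform of $h_j$ is $\hat h_j(s)=\prod_{k\ge j}(1+s/\lambda_k)^{-1}$.
Telescoping the products $\prod_{k\ge j}(1-z/\lambda_k)/(1+s/\lambda_k)$ gives
\[
1-P_0(z)\hat h_1(s)=(s+z)\sum_j\lambda_j^{-1}P_j(z)\hat h_j(s).
\]
Setting $z=\lambda_k$ proves~\eqref{eq:alpha}. For the last claim, visit the
phases in the order $p,p-1,\dots,1$, and absorb after phase $j$ with probability
$\alpha_j/(\alpha_1+\dots+\alpha_j)$.
\end{proof}

\section{Model description}\label{se:model}

We consider the four-state process used for Ebola in~\cite{NOPP}, with permanent
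immunity. Each of $N$ nodes is susceptible ($S$), exposed ($E$), infected ($I$) or
vigilant ($V$). A susceptible node $i$ becomes exposed at rate
$\sum_j\beta_{ij}\mathbf 1_{\{j\text{ is infected}\}}$. The transitions $S\to V$
and $I\to V$ have arbitrary node-dependent constant rates, and $V$ is absorbing.
An exposed node becomes infected after an independent incubation time with density
$f$. The initial state is deterministic, and initially exposed nodes count as
exposed at time $0$. The \emph{history} is the trajectory of the labels $S,E,I,V$
of all nodes on $[0,\infty)$.

In an $SI^*V^*$ model~\cite{NOPP}, each node has one susceptible state and any
finite number of infected states $I^1,I^2,\dots$ and vigilant states. Only the
transition $S\to I^1$ depends on other nodes. A \emph{$p$-phase surrogate} is an
$SI^*V^*$ model on the same nodes whose states carry the labels $S,E,I,V$, subject
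to the following conditions. At most $p$ states have the label $E$, and they are
infected states. This set is entered only through $I^1$, also at time $0$, and is
left almost surely. All rates may depend on the node, and the number of other
states is unrestricted. Each stay in $E$ is then phase-type with at most $p$
phases.

It is convenient to describe $f$ in logarithmic time. Let
\[
g(x)=e^xf(e^x),\qquad M(u)=\int_0^\infty t^uf(t)\,dt=\int_\R e^{ux}g(x)\,dx .
\]
We call $f$ \emph{admissible} if it is of one of two types. Each has a tail
profile $J$.

\paragraph*{Log-normal type}
After a change of time unit, which does not affect our questions,
$g(x)=(2\pi\sigma^2)^{-1/2}e^{-J(x)}$ with $J(x)=x^2/(2\sigma^2)$.

\paragraph*{Power type}
The following three conditions hold.
\begin{itemize}
\item[(A1)] $M$ is finite near $0$ and continues meromorphically to $\mathbb C$,
with at least one pole and only real poles. There is $d\in(0,1)$ such that, for
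every $B$, $M(u)=O(e^{-d|\im u|})$ on $\{|\re u|\le B,\ |\im u|\ge1\}$.
\item[(A2)] $g$ continues to a zero-free holomorphic function on a strip around
$\R$, where $|g'(z)/g(z)|\le C(1+|\log g(\re z)|)$.
\item[(A3)] Let $-a<0<b$ be the poles of $M$ closest to $0$ on each side, with $a$
or $b$ infinite if that side has none. Then $a$ is not an integer.
\end{itemize}
Here $J(x)=a|x|$ for $x<0$, $J(0)=0$, and $J(x)=bx$ for $x>0$.

\medskip
Some condition like (A3) is necessary, since Erlang laws are exactly phase-type.
The log-normal density also satisfies (A2), and for it we put $d=1$. Our results
are expressed through
\[
\Omega(L)=\int_\R(L-J(x))^+dx=
\begin{cases}
\frac{4\sqrt2}{3}\,\sigma L^{3/2}&\text{(log-normal type)},\\[2pt]
\frac12\big(\frac1a+\frac1b\big)L^2&\text{(power type)}.
\end{cases}
\]
Table~\ref{ta:examples} lists examples. For those of power type, (A1) follows from
Stirling's formula and (A2) from the formula for $g$.

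\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|llll|}
\hline
Law & $g(x)\propto$ & $M(u)\propto$ & $\Omega(L)/\pi^2$\\
\hline
Log-normal & $e^{-x^2/2\sigma^2}$ & $e^{\sigma^2u^2/2}$ &
$4\sqrt2\,\sigma L^{3/2}/(3\pi^2)$\\
Gamma, shape $k\notin\mathbb N$ & $\exp(kx-e^x)$ & $\Gamma(k+u)$ & $L^2/(2\pi^2k)$\\
Weibull, shape $k\notin\mathbb N$ & $\exp(kx-e^{kx})$ & $\Gamma(1+u/k)$ &
$L^2/(2\pi^2k)$\\
Log-logistic, shape $k\notin\mathbb N$ & $e^{kx}/(1+e^{kx})^2$ &
$\Gamma(1+u/k)\Gamma(1-u/k)$ & $L^2/(\pi^2k)$\\
Inverse gamma, shape $k$ & $\exp(-kx-e^{-x})$ & $\Gamma(k-u)$ & $L^2/(2\pi^2k)$\\
\hline
\end{tabular}
\caption{Admissible densities. The last column is the asymptotic number of phases
needed for total variation error $e^{-L}$.}\label{ta:examples}
\end{table}

\section{The number of phases of a waiting time}\label{se:phases}

Let $p_q(\eps)$ be the least number of phases of a phase-type density $r$ with
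$D_q(f,r)\le\eps$.

\begin{theorem}[Least number of phases]\label{th:main}
Let $f$ be admissible and $q\in\{1,2\}$. As $\eps\to0$,
\[
p_q(\eps)=(1+o(1))\,\frac{\Omega(\log(1/\eps))}{q\,\pi^2}.
\]
The same asymptotics hold if $r$ is required to be Coxian.
\end{theorem}

The proof has four steps. We write $f$ as a signed mixture of exponential
densities, discretize the mixture, show that the result is almost Coxian, and then
prove the lower bound by duality.

Throughout, $L=\log(1/\eps)$ is large. Put $\ell=\sqrt L$ for the log-normal type
and $\ell=L$ for the power type, so that $\Omega(L)$ is a constant multiple of
$L\ell$. Fix $C_1\ge2$ such that $X=C_1\ell$ satisfies $J(x)\ge2L$ for
$|x|\ge X/2$. Let
\[
\Psi=\min(J,L),\qquad \bar g=\max(g,\eps).
\]
For the power type, a short central range of $x$ needs separate treatment. We fix
$\eta\in(0,1/10)$ and put $\chi(x)=\min\{1,(2-|x|/(\eta L))^+\}$. For the
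log-normal type we put $\eta=0$ and $\chi\equiv0$.

The positive constants $c,c_0,C,C_0,C_1,C_2$ depend only on $f$, and $c,C$ may
change from line to line. The symbols $O$ and $o$ may also depend on $\eta$ and on
a parameter $\delta$ introduced below. They are uniform in the running variables
and indices.

We call a real function $F$ on $\R$ \emph{slow} if $F=O(L)$ and its Lipschitz
constant is $O(L/\ell)$. Its Gaussian smoothing
$F^\natural(z)=(2\pi)^{-1/2}\int F(x)e^{-(z-x)^2/2}dx$ is entire, is real on $\R$,
and satisfies
\begin{equation}\label{eq:smooth}
F^\natural(z)=F(\re z)+O(\sqrt L)\qquad(|\im z|\le2).
\end{equation}

\subsection{A signed mixture}

\begin{lemma}[Tails]\label{le:tails}
The function $g$ is bounded on $\R$. We have $\bar g(x)=e^{-\Psi(x)+o(L)}$ for
$|x|\ge\eta L$, and $g(x)\le\eps e^{-c|x|}$ for $|x|\ge X/2$. For the power type,
on a side where $J$ is finite, $g'/g$ is bounded far out in the strip
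$|\im z|\le d/4$. On a side where $J$ is infinite, $g$ decays faster than every
exponential.
\end{lemma}

\begin{proof}
The log-normal case is immediate. For the power type, (A1) gives
\[
g(z)=\frac1{2\pi\ii}\int_{\ii\R}M(u)e^{-uz}du\qquad(|\im z|\le d/2).
\]
For $\pm\re z>0$, move the contour to a line $\re u=\pm B$ that avoids the poles.
This gives finitely many residues and a remainder $O(e^{-B|\re z|})$. On a side
with no pole, this is the stated decay. On a side with a pole, the first one
dominates. Thus $g(z)$ is asymptotic to a nonzero multiple of $z^ke^{az}$ or
$z^ke^{-bz}$ for some $k\ge0$, uniformly in the strip. The claims follow, using
Cauchy's estimate for $g'/g$.
\end{proof}

Define
\[
\JJ=\{x:|x|\ge2\eta L,\ J(x)\le L\}\ \subset\
\KK=\{x:\eta L\le|x|\le X,\ J(x)<\infty\}.
\]

\begin{lemma}[Mixing weight]\label{le:W}
There is a constant $C_0$ and, for each large $L$, an entire function $W$, real on
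$\R$, with the following properties.
\begin{enumerate}
\item The function $f_L(t)=\int_\R W(y)e_y(t)\,dy$ satisfies
$|t(f-f_L)(t)|\le\eps e^{-c|\log|t||}$ for $|\arg t|\le d/2$.
\item Let $|\im y|\le2$ and $x=\re y$. Then $|W(y)|\le e^{C_0L}$. Moreover
$|W(y)|\le e^{-\Psi(x)+o(L)}$ if $|x|\ge\eta L$, and $|W(y)|\le\eps e^{-c|x|}$ if
$|x|\ge X/2$.
\item $W$ has $o(L)$ sign changes on $\KK$, and
$\int_\JJ(\log|W|+J)\,dx\ge-o(L\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In logarithmic time, $W\mapsto f_L$ is convolution with $\exp(x-e^x)$, which
multiplies the transform $\int e^{ux}W(x)dx$ by $\Gamma(1+u)$. We therefore set
\begin{equation}\label{eq:W}
W(y)=\frac1{2\pi\ii}\int_{\ii\R}\frac{M(u)\kappa(u)}{\Gamma(1+u)}\,e^{-uy}\,du
\end{equation}
with a cutoff $\kappa$.

\emph{Log-normal type.} Take $\kappa=1$, so that $f_L=f$. Moving the contour
through $y/\sigma^2$ gives
\[
W(y)=g(y)F(y),\qquad
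F(y)=\frac1{\sqrt{2\pi}}\int_\R\frac{e^{-v^2/2}\,dv}{\Gamma(1+y/\sigma^2+\ii v/\sigma)} .
\]
The function $F$ is entire and not identically zero. By the growth of $1/\Gamma$,
$\log|F(y)|\le C(1+|y|)\log(2+|y|)$. This gives (ii).

By Jensen's formula, $F$ has $O(X\log X)=o(L)$ zeros in the disc $|y|<2X$. Divide
$F$ by their Blaschke product for this disc. The quotient is zero-free, is at most
$e^{O(X\log X)}$ in modulus, and is bounded away from zero at a fixed point where
$F\ne0$. By Harnack's inequality its modulus is at least $e^{-O(X\log X)}$ on
$[-X,X]$. The logarithm of the modulus of each Blaschke factor has integral at
least $-CX$ there. Hence $\int_\JJ\log|F|\ge-O(X^2\log X)=-o(L\ell)$, which gives
(iii).

\emph{Power type.} Take $U=4L/d$ and
$\kappa(u)=\pi^{-1/2}\int_{-U}^Ue^{(u-\ii v)^2}dv$. The same integral over all of
$\R$ equals $1$. So in each vertical strip, with $\xi=|\im u|$,
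\[
\kappa(u)=O\big(e^{-((\xi-U)^+)^2}\big),\qquad
1-\kappa(u)=O\big(e^{-((U-\xi)^+)^2}\big).
\]
The inverse transform of $M(1-\kappa)$, computed on the lines $\re u=\pm c$, is
$O(e^{-dU/2-c|\re z|})$ for $|\im z|\le d/2$. Since $dU/2=2L$, this gives (i).

In vertical strips $1/\Gamma(1+u)=O(e^{2\xi})$. Hence for $|\im y|\le2$ the
integral~\eqref{eq:W} is $O(e^{4U})\le e^{C_0L}$, with $C_0=17/d$. Now move the
contour to $\re u=\pm B$ as in Lemma~\ref{le:tails}. For $|x|\ge\eta L$ the
remainder is at most $e^{C_0L-B|x|}\le e^{-(B-C_0/\eta)|x|}$, and $B$ is
arbitrary. The first pole on either side is not cancelled by $1/\Gamma(1+u)$,
because of (A3), and $\kappa\to1$ locally uniformly. Thus for $|x|\ge\eta L$ we
have $|W(y)|=e^{-J(x)+O(\log|x|)}$ on a side where $J$ is finite. In particular
$W$ has no zeros there. On a side where $J$ is infinite, $W$ is smaller than any
prescribed exponential of $-|x|$. This gives (ii) and (iii).
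\end{proof}

\subsection{Discretization}

Fix $\delta>0$, small in terms of $f$. Let $\omega=\pi/2-2\delta$ and
$R=C_2\delta^{-3}$, where $C_2$ is a large constant chosen below. For the power
type take $\eta=\delta/R$. Define the slow functions
\begin{align*}
\Psi_-&=(1-\chi)\Psi-\chi C_0L,\\
\Psi_+&=(1-\chi)\big(L/q+(1-1/q)\Psi\big)+\chi L,\\
\rho(x)&=\frac{\Psi_+(x)-\Psi_-(x)}{2\pi\omega}+\delta L+RL\,\chi(x/3).
\end{align*}
Here $e^{-\Psi_-}$ bounds the weight, $e^{-\Psi_+}$ is the error we can afford,
and $\rho$ is the number of phases per unit of logarithmic time. We have
$\Psi_-\le\Psi\le\Psi_+\le L$, and the two lemmas give
\begin{equation}\label{eq:envelopes}
|W(y)|\le e^{-\Psi_-(\re y)+o(L)}\quad(|\im y|\le2),\qquad
e^{-\Psi_+}\le e^{o(L)}\eps^{1/q}\bar g^{1-1/q}.
\end{equation}

Let $\Theta(y)=\int_0^y\rho^\natural$. The \emph{grid} consists of the real $y$
with $\Theta(y)\in\mathbb Z$. Let $y_1>\dots>y_p$ be the grid points in $[-X,X]$,
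and put $\lambda_k=e^{-y_k}$. Since $\Psi_+-\Psi_-=(L-J)^+/q$ wherever $\chi=0$,
\begin{equation}\label{eq:count}
p\le\frac{\Omega(L)}{q\pi^2}+C\delta L\ell .
\end{equation}

\begin{proposition}[Signed approximation]\label{pr:signed}
There is a real sum $r_0(t)=\sum_{k=1}^pw_k\lambda_ke^{-\lambda_kt}$ with
\begin{align}
|w_k|&\le e^{-\Psi_-(y_k)+o(L)},\label{eq:weights}\\
|t(f-r_0)(t)|&\le e^{-\Psi_+(\log|t|)+o(L)}\qquad(|\arg t|\le\delta),\label{eq:error}
\end{align}
and $D_q(f,r_0^+)\le\eps e^{o(L)}$.
\end{proposition}

\begin{proof}
For $|\arg t|\le\delta$ and $|\im y|\le\omega$ we have $te_y(t)=O(1)$ and
$\|e_y\|_{L^1}=O(1)$. Apply Poisson summation in the variable $\Theta(y)$. Move
the positive frequencies to $\im y=\omega$ and the negative ones to
$\im y=-\omega$. This gives
\[
\sum_{y\in\text{grid}}\frac{W(y)}{\Theta'(y)}\,e_y(t)
=f_L(t)+\sum_\pm\int_{\R\pm\ii\omega}
\frac{W(y)\,e_y(t)}{e^{\mp2\pi\ii\Theta(y)}-1}\,dy .
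\]
By~\eqref{eq:smooth}, $\im\Theta(x\pm\ii\omega)=\pm\omega\rho(x)+O(\sqrt L)$. So
the coefficient of $e_y$ in these integrals is at most $e^{-\Psi_+(\re y)+o(L)}$
in modulus. By Lemma~\ref{le:W}(ii), the parts of the sum and of the integrals
with $|\re y|>X$ are $O(\eps/|t|)$ pointwise and $O(\eps)$ in $L^1$. We discard
them.

Each remaining error term $e_y$ must be confined to times near $e^{\re y}$. Let
$K=\lceil L^{2/3}\rceil$, so that $K\log L=o(L)$ and $K$ is much larger than the
Lipschitz constant of any slow function. For $|\re y|\le X$ put $z=e^{-y}$. Take
the $K$ points $y_k$ nearest to $\re y$, and let $l_k$ be the Lagrange basis
polynomials for the corresponding $\lambda_k$. These points lie within distance
$1$ of $\re y$, and their reciprocal spacings are $O(L)$. Therefore
$|l_k(z)|\le e^{o(L)}$. Set
\[
\Delta_y(t)=e_y(t)-z\sum_kl_k(z)e^{-\lambda_kt}.
\]
Interpolation reproduces polynomials of degree below $K$, so $\Delta_y$ has a zero
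of order at least $K$ at $t=0$. Schwarz's lemma for $|zt|\le1$ and exponential
decay for $|zt|\ge1$ give
\[
|t\Delta_y(t)|\le e^{o(L)-K|\log|t|-\re y|}\qquad(|\arg t|\le\delta).
\]

Let $r_0$ be the retained sum minus the retained integrals, with $e_y$ replaced by
$e_y-\Delta_y$ in the integrals. Its coefficients are real by conjugation
symmetry, and they satisfy~\eqref{eq:weights}. Integrating the last display
against $e^{-\Psi_+(\re y)+o(L)}$ and using Lemma~\ref{le:W}(i)
gives~\eqref{eq:error}.

Because $KX\gg L$, the same bounds give $\int_{|\log t|>2X}|f-r_0|\,dt=O(\eps)$.
On $|\log t|\le2X$ we use~\eqref{eq:envelopes} and~\eqref{eq:error}, with the
first bound in~\eqref{eq:pointwise} where $g<\eps$ and the second elsewhere. The
integrand of $D_q(f,r_0^+)$ is then at most $\eps e^{o(L)}/t$, which proves the
last claim.
\end{proof}

\subsection{Positivity}

The weights $w_k$ can have both signs and can be exponentially large. The
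coefficients of $r_0$ in the Coxian basis behave much better.

\begin{proposition}[Almost nonnegative coefficients]\label{pr:positive}
The coefficients~\eqref{eq:alpha} of $r_0$ satisfy
$\alpha_j\ge-\eps e^{C\delta L}$ for all $j$.
\end{proposition}

\begin{proof}
We have $\lambda_j\alpha_j=[P_j(-d/dt)r_0](0)$. We show that this is comparable to
a positive multiple of $f(\tau)$ for a suitable time $\tau$, up to a small error.
Steps 1 to 4 assume $y_j\ge-X+1$. Step 5 treats the remaining phases.

\emph{Step 1: local bounds on $f$.} Let
\[
m=\sum_{k>j}\lambda_k^{-1},\qquad H=\lambda_jm,\qquad n=\lfloor\delta^3H\rfloor .
\]
Counting the grid points in $[y_j-1,y_j)$ gives $H\ge\rho(y_j)/3$. Also $H=O(L)$.
Hence $\log m=y_j+O(\log L)$ and $n\ge\delta^4L/4$. Call $j$ \emph{central} if
$|y_j|<3\eta L$. For central $j$ we have $n\ge C_2L/4$.

Let $\Phi=-\log g$. By (A2), $\log(1+|\Phi|)$ is Lipschitz on $\R$. So for a small
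constant $c_0$, on the disc $\mathcal D=\{|t-m|\le c_0m\}$,
\[
|\Phi'(\log t)|\le C(1+|\Phi(\log m)|),\qquad
|\Phi(\log t)-\Phi(\log m)|\le\tfrac14(1+|\Phi(\log m)|).
\]
We distinguish two cases.
\begin{itemize}
\item[(a)] If $g(\log m)\ge\eps^2$, let $A=1+\sup_{\mathcal D}|tf'(t)/f(t)|$. Then
$A\le CL$. If $j$ is not central, then $A=O(\sqrt L)$. For the log-normal type
this holds because $\Phi'(z)=z/\sigma^2$, and for the power type it follows from
Lemma~\ref{le:tails}.
\item[(b)] If $g(\log m)<\eps^2$, then $|tf(t)|\le\eps$ on $\mathcal D$. Let $A=1$.
\end{itemize}
We choose $C_2$ so large that $A\le n/2$ and $2^{-n}\le e^{-(C_0+2)L}$ for central
$j$. For all other $j$, the bound $A\le n/2$ holds because $L$ is large.

\emph{Step 2: expansion at a saddle point.} For real $\zeta$ with
$|\zeta|\le2A/m$, let $\tau(\zeta)=\sum_{k>j}(\lambda_k-\zeta)^{-1}$. Since
$|\zeta|/\lambda_j\le2A/H\le\delta^3$, we have $|\tau(\zeta)-m|\le\delta m$. In
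case (a), the intermediate value theorem gives a $\zeta$ such that
\[
\zeta+f'(\tau)/f(\tau)=0,\qquad\tau=\tau(\zeta).
\]
In case (b), take $\zeta=0$ and $\tau=m$. In both cases $|\zeta\tau|\le A$. Put
$s_k=\tau(\lambda_k-\zeta)$, so that $\sum_{k>j}1/s_k=1$. Then
\[
P_j(\lambda_k)=P_j(\zeta)\,e^{-s_k}G(s_k),\qquad
G(s)=\prod_{k>j}\Big(1-\frac s{s_k}\Big)e^{s/s_k}=\sum_{i\ge0}G_is^i .
\]
For complex $w$ we have $|(1-w)e^w|\le e^{|w|^2/2}$, and $s_k\ge H/2$ for $k>j$.
With Cauchy's estimate this gives
\begin{equation}\label{eq:G}
|G(s)|\le e^{|s|^2/H},\qquad G_0=1,\qquad
|G_i|\le\Big(\frac{2e}{iH}\Big)^{i/2}\quad(i\ge1).
\end{equation}
Let $G_{\ge n}(s)=\sum_{i\ge n}G_is^i$, and define the linear functional
\[
\LL(F)=\sum_{i<n}G_i(-\tau)^i\,\frac{d^i}{dt^i}
\Big[e^{\zeta(t-\tau)}F(t)\Big]_{t=\tau}.
\]
Since $\LL(e^{-\lambda_kt})=e^{-\lambda_k\tau}(G-G_{\ge n})(s_k)$,
formula~\eqref{eq:alpha} becomes
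\begin{equation}\label{eq:split}
\alpha_j=Q\Big[\tau\LL(f)+\tau\LL(r_0-f)+\sum_kw_kb_k\Big],
\qquad b_k=\lambda_k\tau e^{-\lambda_k\tau}G_{\ge n}(s_k),
\end{equation}
where $Q=P_j(\zeta)e^{\zeta\tau}/(\lambda_j\tau)$. From
$0<P_j(\zeta)\le e^{-\zeta m}$ we get $0<Q\le e^{2\delta A}\le e^{C\delta L}$.

\emph{Step 3: the first two terms.} Write $x=\log\tau$. The disc
$\mathcal D'=\{|t-\tau|\le\delta\tau/2\}$ lies well inside $\mathcal D$, and lies
in the sector $|\arg t|\le\delta$. By~\eqref{eq:G} and Cauchy's estimate, the
$i$th term of $\LL(F)$ is at most
$(8ei/(\delta^2H))^{i/2}e^{\delta A}\sup_{\mathcal D'}|F|$ in modulus. As
$i\le\delta^3H$, it follows that $|\LL(F)|\le2e^{\delta A}\sup_{\mathcal D'}|F|$.
So~\eqref{eq:envelopes} and~\eqref{eq:error} give
\begin{equation}\label{eq:second}
\tau|\LL(r_0-f)|\le e^{C\delta L}\eps^{1/q}\bar g(x)^{1-1/q}.
\end{equation}
In case (b), the same bound on $\LL$ gives $\tau|\LL(f)|\le C\eps$.

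In case (a), the logarithm of $e^{\zeta(t-\tau)}f(t)$ has zero derivative at
$\tau$. By Cauchy's estimate for $f'/f$, its second derivative is at most
$CA/\tau^2$ in modulus on $\mathcal D'$. Hence
\[
|e^{\zeta(t-\tau)}f(t)|\le f(\tau)\exp\big(CA|t-\tau|^2/\tau^2\big)
\qquad(t\in\mathcal D').
\]
For $1\le i<n$, apply Cauchy's estimate on the circle of radius
$10\tau\sqrt{i/H}$, which lies in $\mathcal D'$. The $i$th term of $\LL(f)$ is
then at most
\[
f(\tau)\big(\sqrt{2e}/10\big)^ie^{CAi/H}\le4^{-i}f(\tau)
\]
in modulus, because $A/H\le\delta^3$. The term $i=0$ equals $f(\tau)$. Therefore
\begin{equation}\label{eq:first}
\tau\LL(f)\ge\tfrac23\,g(x).
\end{equation}

\emph{Step 4: the remainder.} Let $s_*=\sqrt{nH}/5$, so that $s_*\ge4n$. If
$|s_k|\le s_*$, then~\eqref{eq:G} gives
\begin{equation}\label{eq:smalls}
|b_k|\le2\big(|s_k|/(2s_*)\big)^n .
\end{equation}
Otherwise $s_k>s_*$, because $s_k\ge-A$. In that case $0\le G(s_k)\le1$. Indeed,
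$G(s_k)=0$ for $k>j$, and for $k\le j$ each factor of $G(s_k)$ has the form
$(1-w)e^w$ with $0<w<1$. Cauchy's estimate on $|s|=s_*$ gives
\[
\sum_{i<n}|G_i|s_k^i\le ne^{n/25}(s_k/s_*)^n\le ne^{s_k/4}.
\]
Since $|\lambda_k\tau-s_k|\le A\le s_k/8$, we obtain
\begin{equation}\label{eq:larges}
|b_k|\le e^{-s_k/2}\qquad(s_k>s_*).
\end{equation}
In particular $|b_k|\le2^{1-n}$ for all $k$.

Recall that $|w_k|\le e^{C_0L+o(L)}$. For central $j$, the choice of $C_2$ gives
$\sum_k|w_kb_k|=o(\eps)$. For the other $j$ we split the sum into three parts.
\begin{itemize}
\item If $\lambda_k\tau\le1$, then $s_k=O(\sqrt L)$, and~\eqref{eq:smalls} gives
$|b_k|\le L^{-n/3}$.
\item If $\lambda_k\tau\ge L^2$, then~\eqref{eq:larges} gives $|b_k|\le e^{-L^2/3}$.
\item Otherwise $y_k=x+O(\log L)$, and $\chi$ vanishes at both points.
Then~\eqref{eq:weights} and Lemma~\ref{le:tails} give $|w_k|\le e^{o(L)}\bar g(x)$.
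\end{itemize}
The first two parts contribute $o(\eps)$. The third contributes at most
$2^{1-n}e^{o(L)}\bar g(x)$. So in every case $\sum_k|w_kb_k|=o(\bar g(x))$.

Together with Step 3, this shows in both cases (a) and (b) that the bracket
in~\eqref{eq:split} is at least
\[
\tfrac23\,g(x)-o(\bar g(x))-e^{C\delta L}\eps^{1/q}\bar g(x)^{1-1/q}.
\]
With this value of $C$, the expression is positive if
$g(x)\ge\eps e^{3C\delta L}$, and is at least $-\eps e^{4C\delta L}$ otherwise.
The bound on $Q$ proves the claim for $y_j\ge-X+1$.

\emph{Step 5: the fastest phases.} Let $y_j<-X+1$. Put $\Lambda=e^X$ and
$\nu_i=\sum_kw_k(\lambda_k/\Lambda)^{i+1}$. On $(-\infty,-X/2]$ we have
$\Psi_\pm=L$ and $\rho=\delta L$. Since $\Psi_-$ is slow, \eqref{eq:weights} gives
$|w_k|e^{-K(y_k+X)}\le\eps e^{o(L)}$. Hence $|\nu_i|\le\eps e^{o(L)}$ for all
$i\ge K$. By~\eqref{eq:error} and Lemma~\ref{le:tails},
\[
\Big|\sum_{i\ge0}\nu_i\frac{(-s)^i}{i!}\Big|
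=\frac{|r_0(s/\Lambda)|}{\Lambda}\le\eps e^{o(L)}\qquad(1\le s\le2).
\]
The part of this series of degree below $K$ thus obeys the same bound on $[1,2]$.
Lagrange interpolation at $K$ equally spaced points loses a factor
$e^{O(K\log K)}$, so $|\nu_i|\le\eps e^{o(L)}$ for $i<K$ too.

Finally, write $P_j(\Lambda z)=\sum_i\pi_iz^i$. The polynomial $P_j$ has at most
$2\delta L$ roots, all at least $\Lambda/e$, so
$\sum_i|\pi_i|\le(1+e)^{2\delta L}$. Therefore
$|\alpha_j|=(\Lambda/\lambda_j)\,|\sum_i\pi_i\nu_i|\le\eps e^{C\delta L}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $r_1=\sum_j\alpha_j^+h_j$. Then $r_0\le r_0^+\le r_1$, and
Proposition~\ref{pr:positive} gives $\|r_1-r_0\|_{L^1}\le p\,\eps e^{C\delta L}$.
By~\eqref{eq:pointwise}, Proposition~\ref{pr:signed} and the triangle inequality,
\[
\|f^{1/q}-r_1^{1/q}\|_{L^q}\le(\eps e^{C\delta L})^{1/q}.
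\]
Since $\|f^{1/q}\|_{L^q}=1$, normalizing $r_1$ to have mass one at most doubles
this distance. By Lemma~\ref{le:cox}, the resulting density $r$ is Coxian. It
satisfies $D_q(f,r)\le e^{-(1-C\delta)L}$, and its number of phases
obeys~\eqref{eq:count}. The constants $C$ do not depend on $\delta$. Replace $L$
by $L/(1-C\delta)$, let $L\to\infty$, and then let $\delta\to0$.
\end{proof}

\subsection{The lower bound}

We construct a test function that is orthogonal to a given phase-type density.
Unless the density has many phases, the test function cannot be nearly orthogonal
to $f$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Let $r$ be phase-type with $p$ phases and $D_q(f,r)\le\eps$. We may assume
$\log p=o(\ell)$. For the power type, fix a small $\eta$. Let
$-\mu_1,\dots,-\mu_p$ be the eigenvalues of the transient block of the generator,
with multiplicity, and put
\[
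\Pi(z)=\prod_{k=1}^p\frac{z-\mu_k}{z+\bar\mu_k}.
\]
This function is real for $z>0$. By Lemma~\ref{le:W}(iii) there is a product
$\Pi_0(z)=\pm\prod_i(z-z_i)/(z+z_i)$, with $o(L)$ factors and all $z_i>0$, such
that $W(y)\Pi_0(e^{-y})\ge0$ on $\KK$. Define
\[
Y=(1-\chi)(1-1/q)\Psi-\chi(C_0+1)L,\qquad
F(z)=\Pi(z)^2\,\Pi_0(z)\exp\big(Y^\natural(-\log z)\big).
\]
The function $Y$ is slow, and $W(y)F(e^{-y})\ge0$ on $\KK$.

Let $\vartheta=(pL)^{-3}$. On the sector $|\arg z|\le\pi/2+\vartheta$,
Lemma~\ref{le:DD} shows that each factor of $\Pi$ or $\Pi_0$ satisfies
\[
\Big|\frac{z-\mu}{z+\bar\mu}\Big|^2
=1-\frac{4\re z\,\re\mu}{|z+\bar\mu|^2}\le1+C\vartheta p^2 .
\]
Hence $|\Pi^2\Pi_0|\le C$ there, and $F$ is bounded and holomorphic on the sector.
Set
\[
\psi(t)=\frac1{2\pi\ii}\int F(z)e^{zt}\,\frac{dz}z ,
\]
where the contour runs upward along the two boundary rays with $|z|\ge1/t$, joined
inside the sector by the arc $|z|=1/t$. By Laplace inversion in a
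sector~\cite[Theorem~2.6.1]{ABHN},
\[
\int_0^\infty\psi(t)e^{-zt}dt=F(z)/z\qquad(\re z>0).
\]
The density $r$ is a combination of functions $t^ie^{-\mu_kt}$ with $i$ less than
the multiplicity of $\mu_k$. Consequently
\begin{equation}\label{eq:orth}
\int\psi\,r\,dt=0,\qquad\int\psi\,e_y\,dt=F(e^{-y})\quad(y\in\R).
\end{equation}
On the contour, $|F(z)|\le e^{Y(\log t)+O(\sqrt L)}|zt|^{O(L/\ell)}$. On the rays,
$|e^{zt}|=e^{-|zt|\sin\vartheta}$. Since $(L/\ell)\log(L/\vartheta)=o(L)$, we get
\[
|\psi(t)|\le e^{Y(\log t)+o(L)}\le\eps^{1/q-1}e^{o(L)}.
\]

We claim that $|\int\psi f|=|\int\psi(f-r)|\le\eps^{1/q}e^{o(L)}$. For $q=1$ this
is immediate. For $q=2$, Lemma~\ref{le:tails} gives
$\int|\psi|^2f\,dt\le e^{o(L)}\int e^{2Y}g\,dx\le e^{o(L)}$. The claim then
follows from the Cauchy--Schwarz inequality and
\[
|f-r|\le2\sqrt f\,|\sqrt f-\sqrt r|+(\sqrt f-\sqrt r)^2 .
\]

By Lemma~\ref{le:W}(i) and~\eqref{eq:orth}, the same bound holds for
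$\int\psi f_L=\int_\R W(y)F(e^{-y})\,dy$. By Lemma~\ref{le:W}(ii) and the choice
of $Y$, the complement of $\KK$ contributes at most $\eps^{1/q}e^{o(L)}$ in
modulus. The integrand is nonnegative on $\KK$, so
\begin{equation}\label{eq:dual}
\int_\JJ|W(y)F(e^{-y})|\,dy\le e^{-L/q+o(L)}.
\end{equation}
The set $\JJ$ has length of order $\ell$, and $Y=(1-1/q)J$ on it. Jensen's
inequality and Lemma~\ref{le:W}(iii) turn~\eqref{eq:dual} into
\begin{equation}\label{eq:jensen}
\frac1q\int_\JJ(L-J)\,dy\le-\int_\JJ\log|\Pi^2\Pi_0|(e^{-y})\,dy+o(L\ell).
\end{equation}
For $z>0$ and $\re\mu>0$,
\[
1\ge\Big|\frac{z-\mu}{z+\bar\mu}\Big|\ge\frac{\big|z-|\mu|\big|}{z+|\mu|},
\qquad\text{and}\qquad
\int_0^\infty\log\Big|\frac{s+1}{s-1}\Big|\,\frac{ds}s=\frac{\pi^2}2 .
\]
The product $\Pi^2\Pi_0$ has $2p+o(L)$ factors. So the right side
of~\eqref{eq:jensen} is at most $\pi^2p+o(L\ell)$. The left side is at least
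$(\Omega(L)-4\eta L^2)/q$. Let $L\to\infty$ and then, for the power type, let
$\eta\to0$.
\end{proof}

The same argument shows that the rates have to be spread over many time scales.

\begin{corollary}[Cost of a common rate]\label{co:erlang}
Let $f$ be admissible and $\eps$ small. If a mixture $r$ of Erlang densities with
a common rate and shapes at most $p$ satisfies $D_q(f,r)\le\eps$, then
$p\ge\exp(c\sqrt{\log(1/\eps)})$ for the log-normal type, and $p\ge\eps^{-c}$ for
the power type.
\end{corollary}

\begin{proof}
Otherwise $\log p=o(\ell)$ along a sequence, and~\eqref{eq:dual} holds with all
$\mu_k$ equal to the common rate $\lambda$. Remove from $\JJ$ the interval
$|y+\log\lambda|\le1+\log p$, whose length is $o(\ell)$. Since
$\log|W|+J\le o(L)$ on $\JJ$, the integral bound of Lemma~\ref{le:W}(iii) still
holds on the remaining set, and so does~\eqref{eq:jensen}. But
$|\Pi(e^{-y})|\ge c$ on that set. The right side of~\eqref{eq:jensen} is then
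$o(L\ell)$, while the left side has order $L\ell$.
\end{proof}

\section{Spreading on networks}\label{se:network}

We return to the process of Section~\ref{se:model}. Errors in separate incubation
times accumulate in Hellinger distance, so the relevant case of
Theorem~\ref{th:main} is $q=2$ with $\eps$ near $1/N$. Define
\[
p^*(N)=\frac{\Omega(\log N)}{2\pi^2}=
\begin{cases}
\frac{2\sqrt2\,\sigma}{3\pi^2}\log^{3/2}N&\text{(log-normal type)},\\[3pt]
\frac1{4\pi^2}\big(\frac1a+\frac1b\big)\log^2N&\text{(power type)}.
\end{cases}
\]
The \emph{error} of a surrogate is the total variation distance between the law of
its history and that of the non-Markovian process.

\begin{theorem}[Threshold for reproducing an epidemic]\label{th:network}
Let $f$ be admissible, and fix $\delta,\gamma\in(0,1)$. There is $\delta'>0$ such
that the following holds for all large $N$, for every network on $N$ nodes, all
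rates and every initial state.
\begin{enumerate}
\item If $p\ge(1+\delta)p^*(N)$, some $p$-phase surrogate has error at most
$N^{-\delta'/2}$. It is obtained by replacing $E$ with a Coxian chain that depends
only on $f$, $\delta$ and $N$.
\item If $p\le(1-\delta)p^*(N)$, every $p$-phase surrogate has error at least
\[
\mathbb P(\text{at least $\gamma N$ nodes are ever exposed})
-2\exp(-\gamma N^{\delta'}/2),
\]
where $\mathbb P$ is the law of the non-Markovian process.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, we can choose $\delta'>0$ so that two facts hold for
large $N$. Some Coxian density $r$ with at most $(1+\delta)p^*(N)$ phases has
$D_2(f,r)\le N^{-1-\delta'}$. Every phase-type density $r$ with at most
$(1-\delta)p^*(N)$ phases has $D_2(f,r)\ge N^{-1+\delta'}$.

(i) Use the Coxian chain as the states $I^1,I^2,\dots$ with label $E$, and keep
all other transitions. Both histories are the same measurable function of $N$
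independent incubation times and of independent Poisson clocks for the other
transitions. The error is therefore at most the total variation distance between
$f^{\otimes N}$ and $r^{\otimes N}$. This is at most
$\sqrt{ND_2(f,r)}\le N^{-\delta'/2}$.

(ii) Let $r_i$ be the density of a stay in $E$ of node $i$ in the surrogate, and
let $\mathbb P'$ be the law of the surrogate. For every $i$,
\[
\int\sqrt{fr_i}\,dt=1-D_2(f,r_i)/2\le\exp(-N^{-1+\delta'}/2).
\]
Let $n=\lceil\gamma N\rceil$, and let $\mathcal E$ be the event that at least $n$
exposures occur. On $\mathcal E$, let $i_k$ be the node of the $k$th exposure,
with ties at time $0$ broken by index, and let $T_k$ be the length of the ensuing
stay in $E$. Then
\[
Z=\prod_{k=1}^n\big(f(T_k)/r_{i_k}(T_k)\big)^{1/2}
\]
is a function of the history.

In either model, the passage of a node through $E$ does not depend on other nodes,
so it can be sampled at the moment of exposure. Given everything sampled before
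that moment, including $T_1,\dots,T_{k-1}$ and $i_k$, the time $T_k$ has density
$f$ under $\mathbb P$ and $r_{i_k}$ under $\mathbb P'$. Successive conditioning
shows that $\mathbb E[Z^{-1}\mathbf 1_{\mathcal E}]$ and
$\mathbb E'[Z\mathbf 1_{\mathcal E}]$ are both at most
$\theta=\exp(-\gamma N^{\delta'}/2)$. By Markov's inequality, the event
$\mathcal E\cap\{Z>1\}$ has probability at least $\mathbb P(\mathcal E)-\theta$
under $\mathbb P$, and at most $\theta$ under $\mathbb P'$.
\end{proof}

Thus, if an outbreak of linear size occurs with probability tending to one, the
error of the best surrogate falls from $1-o(1)$ to $o(1)$ as $p/p^*(N)$ crosses
$1$.

\begin{remark}[Waning immunity]
Suppose vigilant nodes can become susceptible again at constant rates. Then part
(i) still holds for the history stopped just before the $(N+1)$th exposure,
because that history depends on only $N$ incubation times. Part (ii) still holds
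for the full history, with the same proof.
\end{remark}

\section{Conclusions}\label{se:conclusions}

For log-normal and power-type waiting times, we have determined the least number
of Markov phases to leading order. Total variation accuracy $\eps$ costs
$\pi^{-2}\int(\log(1/\eps)-J)^+$ phases, and a Coxian chain attains this cost. For
these incubation laws, the hidden-state method of~\cite{NOPP} reproduces the exact
law of an epidemic with permanent immunity using polylogarithmically many states
per node. When a large outbreak has non-vanishing probability, no $SI^*V^*$ model
can do so with asymptotically fewer exposed states.

The results are asymptotic for a fixed $f$, and lower-order terms matter at
practical sizes. The Ebola incubation time in~\cite{NOPP} has $\sigma\approx0.33$,
so $p^*(10^7)$ is about $2$, whereas matching its coefficient of variation already
takes $9$ phases by~\cite{AS}. A formula that is uniform as $\sigma\to0$ would
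connect these two regimes. We also leave open the case of an integer exponent $a$,
and the case where both tails of $g$ decay doubly exponentially, as for the
inverse Gaussian law.

\end{document}
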